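# Two-Sided Transparency in Repeated First-Price Auctions with Unknown Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auctioneer who discloses bids to help a bidder learn also informs that bidder's competitors. We ask what should be disclosed when smooth competitors with short memory react to the announcements. Publishing all bids, or only the winning bid, then forces linear policy regret, while naming only the winner gives regret $T^{2/3}$. A different rule does better than all three: publishing the bids up to the first binary digit at which they differ gives regret $\tilde O(\sqrt T)$. Up to a logarithm, this is optimal among all rules in the horizon and, unless the memory is very short, also in the smoothness and the memory length. More generally, we determine the minimax regret up to a factor $\sqrt{\ln T}$ for every rule under which the bidder knows what its competitors have learned about its bid.

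## 1 Introduction

Auction platforms report on past auctions so that bidders can improve their strategies. The same reports reach the other participants, who may act on them. In the FCC spectrum auctions, for instance, bidders read and answered messages written in the trailing digits of published bids (Cramton and Schwartz, 2000).

Cesa-Bianchi, Cesari, Colomboni, Fusco, and Leonardi (2024) quantified the benefit of such reports for a first-price bidder who sees an item's value only after winning it. In smooth environments, the minimax regret is $\tilde\Theta(\sqrt T)$ when all bids are published and $\Theta(T^{2/3})$ when at most the winning bid is. They point out that bidders also wish to keep their own bids private. However, their competing bids are oblivious, so being observed costs nothing and more disclosure can only help.

We ask the other half of the question: *which disclosure rule is best for learning when the competitors also read the announcements?* We use the following protocol, in which the competitors' memory lasts for a session of $H$ rounds.

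> **Reactive Bidding Protocol**
>
> For $t=1,\dots,T$:
> 1. A hidden valuation $V_t$ and highest competing bid $M_t$ are generated. They may depend on all that the competitors have learned in the current session.
> 2. The learner bids $B_t$ and earns $(V_t-B_t)\,\mathbb I\{B_t\ge M_t\}$.
> 3. The learner receives feedback $Z_t$, and the competitors learn an interval $I_t$ containing $B_t$.

The benchmark is the best fixed bid, evaluated against the reactions that this bid would have caused.

Our answer is the *bisection rule*: write the two bids in binary and publish them up to the first digit at which they differ. For example, $0.10110\ldots$ and $0.10001\ldots$ are published as $0.101$ and $0.100$. The rule is deterministic, treats both sides alike, and has no parameters.

### 1.1 Overview of Our Results

| Rule | What is published | Oblivious competitors | Reactive competitors |
|---|---|---|---|
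| Transparent | both bids | $\tilde\Theta(\sqrt T)$ | Thm. 1: $\Theta(T)$ |
| Semi-transparent | the winning bid | $\Theta(T^{2/3})$ | Thm. 1: $\Theta(T)$ |
| $\lambda$-bisection, $\lambda>1$ | $\lceil\lambda j\rceil$ digits | $\tilde\Theta(\sqrt T)$ | Cor. 2: $\tilde\Theta(T^{\lambda/(\lambda+1)})$ |
| Bisection | $j$ digits | $\tilde\Theta(\sqrt T)$ | Thms. 4, 5: $\tilde\Theta(\sqrt T)$ |
| Bandit | who won | $\Theta(T^{2/3})$ | Thm. 2: $\Theta(T^{2/3})$ |

*Table 1. Minimax regret for fixed $H\ge2$ and fixed smoothness $\sigma\le 1/66$. Here $j$ is the position of the first differing digit. The oblivious column is from Cesa-Bianchi et al. (2024), except for the two bisection upper bounds, which follow from our Theorem 5.*

**The standard levels of transparency.**

- Their ranking is reversed. Only the least transparent one allows sublinear regret (Theorems 1 and 2).

**Open rules.** We call a rule *open* if the learner knows the interval $I_t$.

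- Let $S_K$ be the largest expected number of groups into which a uniformly bidding competitor can separate $K$ of the learner's bids. For every open rule, the minimax regret is the least $K$ with $K^2\ge TS_K$, up to a factor $O(\sqrt{\ln T})$ (Theorems 3 and 4). Here the benchmark bids range over $[\beta,1-\beta]$, for any small fixed $\beta\ge\sigma$.
- In particular, once a rule is open, telling the learner more about the competing bid gains at most this factor.

**The bisection rule.**

- Its regret is $O(H\sqrt{T/\sigma}\,\ln T)$ (Theorem 5).
- If $H\ge66\ln(1/\sigma)$, every rule has regret $\Omega(\min\{T,H\sqrt{T/\sigma}\})$ (Theorem 6). This includes the rule that shows the learner everything and tells the competitors only who won.
- Publishing a constant factor more digits raises the exponent (Corollary 2).
- Regret $\tilde O(H\sqrt{T/\sigma})$ is also attainable without sessions, against stationary competitors who forget at unobserved random times (Theorem 7).

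### 1.2 Technical Challenges

**Counterfactuals.** Seeing $(V_t,M_t)$ no longer tells the learner what another bid would have earned, because that bid would have caused other reactions. The exception is a bid that the competitors could not have distinguished from the posted one. A good rule keeps the set of such bids large and makes it known to the learner. Transparency fails the first requirement, and bandit feedback fails the second.

**Lower bounds.** An arbitrary rule may reveal different bids at very different resolutions. A learner may also change its bid within a session to exploit a reaction. We build markets in which all interior bids are optimal in every round, so that only the height of the optimum reacts. The reaction is then made inversely proportional to how often the learner visits the disclosed interval, which handles all resolutions at once.

**Unobserved forgetting.** Without sessions, every observation depends on earlier bids, and changing bids is costly. We condition on the competing bids avoiding a dyadic interval, show that the conditioned process still forgets its past, and telescope over nested intervals.

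### 1.3 Related Work

**Learning to bid.** Unknown valuations were studied by Weed et al. (2016), Feng et al. (2018), and Achddou et al. (2021). The closest work is Cesa-Bianchi et al. (2024), whose smooth environments are a special case of ours. More recently, Wen et al. (2025) model valuations as treatment effects, and Foscari et al. (2026) study manipulated reports. In both papers the competitors ignore the learner. Kumar et al. (2024) let competing bids depend on the past, but evaluate the benchmark on the realized bids. We know of no earlier regret analysis in which the disclosure rule also limits what the competitors can react to.

**Transparency in equilibrium.** Bergemann and Hörner (2018) show that publishing all bids, or the winning bid, creates inefficient pooling equilibria that minimal disclosure avoids. Theorems 1 and 2 give a similar ranking for a different reason. Our competitors are worst-case and need not be in equilibrium.

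**Policy regret.** Our benchmark is the policy regret of Arora et al. (2012). With bandit feedback and an adversary who sees a sliding window of past actions, it is $\tilde\Omega(T^{2/3})$ already for two actions (Dekel et al., 2014). That bound does not apply to sessions or to stationary competitors.

**Bisection and privacy.** Bisection is a classical comparison protocol. Grigorieva et al. (2007) turned it into an auction format, and Feigenbaum et al. (2010) analyzed its privacy. The count in the proof of Theorem 5 is essentially the tile count of the latter paper. The quantity $\ln S_K$ is a maximal leakage in the sense of Issa et al. (2020).

**Tools.** The algorithm of Section 4.1 is Exp3-SET (Alon et al., 2017) with partition feedback, as in Balcan et al. (2020). What is new there is the reduction to partition feedback. Our lower bounds use utility plateaus (Kleinberg and Leighton, 2003; Cesa-Bianchi et al., 2024) and the change of measure of Auer et al. (2002). Section 5.4 combines action elimination (Even-Dar et al., 2006) with multilevel estimation (Giles, 2008).

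## 2 The Learning Model

Valuations lie in $[0,1]$ and bids in $[0,1)$. The $T=NH$ rounds form $N$ consecutive sessions of $H\ge2$ rounds. The learner knows $T$, $H$, and the smoothness parameter $\sigma\in(0,1]$.

**The disclosure rules.** For every competing bid $m$, a rule specifies a partition of $[0,1)$ into intervals, called *cells*. Single points are allowed. Each cell lies in $[0,m)$ or in $[m,1)$, so it determines the winner. We write $I(b,m)$ for the cell containing $b$, and assume that $\{(x,b,m):x\in I(b,m)\}$ is Borel. The competitors learn $I_t=I(B_t,M_t)$.

The rule also specifies the feedback $Z_t$ as a function of $(B_t,V_t,M_t)$. It reveals at least whether the learner won, and $V_t$ if it did. The rule is *open* if $(B_t,Z_t)$ determines $I_t$. Our examples are the following.

- *Transparent:* $I(b,m)=\{b\}$, and the learner sees $M_t$.
- *Semi-transparent:* $I(b,m)$ is $\{b\}$ if $b\ge m$ and $[0,m)$ otherwise. The learner sees $M_t$ when it loses.
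- *Bandit:* the cells are $[0,m)$ and $[m,1)$, and the learner gets the minimal feedback.
- *Bisection:* let $j(b,m)$ be the position of the first binary digit at which $b$ and $m$ differ. Then $I(b,m)$ is the half-open dyadic interval of length $2^{-j(b,m)}$ containing $b$, and $I(m,m)=\{m\}$. The learner sees $I(M_t,B_t)$.
- *$\lambda$-bisection:* the same, with length $2^{-\lceil\lambda j(b,m)\rceil}$.

All of these are open except the bandit rule.

**The environments.** A *strategy* maps the cells disclosed so far in a session to the next pair $(V_t,M_t)$. An environment $\mathcal E$ draws $N$ strategies, one per session, from any joint distribution and independently of the learner's randomness.

Let $V_t(b),M_t(b),I_t(b)$ be the quantities generated when the learner always bids $b$. The environment is *$\sigma$-smooth* if every $M_t(b)$ has a density bounded by $1/\sigma$. We place no condition on the valuations.

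**The regret.** Given an interval $\mathcal B$ of benchmark bids, the regret of an algorithm $\mathcal A$ is
$$
R_T(\mathcal A)=\sup_{\mathcal E}\,\sup_{b\in\mathcal B}\;\mathbb E\sum_{t=1}^T\Big[(V_t(b)-b)\,\mathbb I\{b\ge M_t(b)\}-(V_t-B_t)\,\mathbb I\{B_t\ge M_t\}\Big],
$$
where $\mathcal E$ ranges over $\sigma$-smooth environments. Unless stated otherwise, $\mathcal B=[0,1)$. The learner's own bids are never restricted.

We describe hard environments through private coin tosses, whose seeds can be drawn in advance. In all our constructions the sessions use i.i.d. strategies and the valuations are independent fair bits. Only the competing bids react.

## 3 The Standard Levels of Transparency

### 3.1 Transparent and Semi-Transparent Rules

If the winning bid is public, competitors can recognize a single bid exactly, however smooth their own bids are. In the construction below, a higher published price never lowers their later bids.

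**Theorem 1.** *Under the transparent or the semi-transparent rule with $\sigma\le1/16$, every algorithm has $R_T(\mathcal A)\ge T/32$. This holds even if the learner always observes $(V_t,M_t)$.*

*Proof.* Let the $V_t$ be fair bits and the $W_t$ be uniform on $[1/2,9/16]$, all independent. The competitors bid either *low*, $M_t=W_t$, or *high*, $M_t=W_t+1/4$. Fix $x\in(9/16,5/8)$.

In environment $\mathcal E_x$, they bid low in the first round of each session and record its winning bid $P$. For the rest of the session they bid low if $P<x$ and high if $P>x$. If $P=x$, they bid high exactly when $V_t=0$. This environment is $1/16$-smooth.

In expectation, the constant bid $x$ earns $1/2-x\ge-1/8$ in a first round and $(1-x)/2\ge3/16$ in each other round. Since $H\ge2$, its total is at least $T/32$.

Let $\mathcal E'_x$ be the environment that treats $P=x$ like $P>x$. There $V_t$ is independent of $(B_t,M_t)$ and winning costs at least $1/2$. So every learner has nonpositive expected utility.

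Now fix the learner's seed and all the $(V_t,W_t)$. The run against $\mathcal E'_x$ depends on $x$ only through $N$ binary comparisons, so only finitely many bids appear as $x$ varies. For a uniformly random $x$, the learner therefore almost surely never bids $x$, and its runs against $\mathcal E_x$ and $\mathcal E'_x$ coincide. Averaging over $x$ proves the theorem. ∎

### 3.2 The Bandit Rule

We first record a lemma valid for every rule. Define
$$
d(x,y)=\mathrm{Leb}\{m: I(x,m)\ne I(y,m)\},
$$
the probability that a uniformly bidding competitor distinguishes $x$ from $y$. Since cells determine the winner, $d(x,y)\ge|x-y|$.

Let $G_n(x)\in[-H,H]$ be the utility of the constant bid $x$ in session $n$. Let $C_n(x)$ be the intersection of the cells $I_t(x)$ over that session.

**Lemma 1.** *In a $\sigma$-smooth environment:*

1. *If $y\in C_n(x)$, the constant bids $x$ and $y$ generate the same pairs, cells, and wins in session $n$. Hence the sets $C_n(x)$ partition $[0,1)$ into intervals.*
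2. $\mathbb P[y\notin C_n(x)]\le Hd(x,y)/\sigma$.
3. $|\mathbb E[G_n(x)-G_n(y)]|\le3H^2d(x,y)/\sigma$.

*Proof.* Suppose the two bids generate the same cells before round $t$. Then they face the same pair in round $t$, and $y\in I_t(x)$ gives them the same cell and the same outcome. Part 1 follows by induction.

By smoothness, $\mathbb P[y\notin I(x,M_t(x))]\le d(x,y)/\sigma$, so a union bound gives part 2.

Finally, $|G_n(x)-G_n(y)|$ is at most $H|x-y|$ when $y\in C_n(x)$, and at most $2H$ otherwise. ∎

**Theorem 2.** *Under the bandit rule with fixed $H$ and fixed $\sigma\le1/66$, the minimax regret is $\Theta(T^{2/3})$.*

*Proof.* Here $d(x,y)=|x-y|$. Take a uniform grid of $K=\lceil T^{1/3}\rceil$ bids and choose one per session with Poly INF. That algorithm has regret $O(\sqrt{KN})$ over $N$ rounds of oblivious gains in $[0,1]$ (Audibert and Bubeck, 2010). By Lemma 1(3), our regret is $O(H\sqrt{KN}+HT/(\sigma K))=O(T^{2/3})$.

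Conversely, Theorem 3 of Cesa-Bianchi et al. (2024) gives a lower bound $\Omega(T^{2/3})$ for i.i.d. pairs with joint density at most $66$, even with semi-transparent feedback. These environments belong to our class. ∎

## 4 Open Rules

The *exposure* of a grid $\mathcal X=\{x_1<\dots<x_k\}$ is
$$
S(\mathcal X)=\int_0^1\big|\{I(x,m):x\in\mathcal X\}\big|\,dm=1+\sum_{i<k}d(x_i,x_{i+1}).
$$
The equality holds because cells are intervals. For integers $K\ge1$ and reals $u\ge1$, define
$$
S_K=\sup\{S(\mathcal X):\mathcal X\subset\mathcal B,\ |\mathcal X|\le K\},\qquad K^\star(u)=\min\{K:K^2\ge uS_K\}.
$$
Since $1\le S_K\le K$, we have $\sqrt u\le K^\star(u)\le\lceil u\rceil$.

### 4.1 An Upper Bound in Terms of Exposure

Under an open rule, a learner who posts $x$ throughout session $n$ knows $C_n(x)$. By Lemma 1(1), it can then compute $G_n(y)$ for every $y\in C_n(x)$. Write $\ell_n=(H-G_n)/(2H)\in[0,1]$.

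> **Session Exp3-SET**
>
> **Input:** finite grid $\mathcal X$ and learning rate $\eta$.
>
> For each session $n$:
> 1. Draw $X_n$ from $p_n(x)\propto\exp\big(-\eta\sum_{n'<n}\hat\ell_{n'}(x)\big)$, and post it throughout the session.
> 2. Let $C$ be the intersection of the disclosed cells.
> 3. Set $\hat\ell_n(x)=\ell_n(x)\,\mathbb I\{x\in C\}/p_n(C)$ for all $x\in\mathcal X$.

**Proposition 1.** *Suppose the rule is open and every $b\in\mathcal B$ has some $x\in\mathcal X$ with $d(b,x)\le\varepsilon$. With $\eta=\sqrt{2\sigma\ln|\mathcal X|/(TS(\mathcal X))}$, Session Exp3-SET satisfies*
$$
R_T\le H\sqrt{8(T/\sigma)\,S(\mathcal X)\ln|\mathcal X|}+3H(T/\sigma)\,\varepsilon .
$$

*Proof.* By Lemma 1(3), replacing the benchmark bid with a grid bid costs at most the second term. This settles the case $|\mathcal X|=1$, so assume $|\mathcal X|\ge2$.

Condition on the strategies, and let $\kappa_n$ be the number of distinct sets $C_n(x)$ with $x\in\mathcal X$. We have $x\in C_n(X_n)$ if and only if $X_n\in C_n(x)$. Thus, given the past, $\hat\ell_n(x)$ is unbiased and
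$$
\mathbb E\sum_xp_n(x)\hat\ell_n(x)^2\le\sum_x\frac{p_n(x)}{p_n(C_n(x))}=\kappa_n .
$$
The standard inequality for exponential weights with nonnegative losses states that, for every $y\in\mathcal X$,
$$
\sum_{n,x}p_n(x)\hat\ell_n(x)-\sum_n\hat\ell_n(y)\le\frac{\ln|\mathcal X|}\eta+\frac\eta2\sum_{n,x}p_n(x)\hat\ell_n(x)^2 .
$$
Now average over the strategies. By Lemma 1,
$$
\mathbb E\kappa_n=1+\sum_i\mathbb P[x_{i+1}\notin C_n(x_i)]\le HS(\mathcal X)/\sigma .
$$
So the expected regret in the losses $\ell_n$ is at most $\ln|\mathcal X|/\eta+\eta TS(\mathcal X)/(2\sigma)$. Multiplying by $2H$ gives the first term. ∎

**Theorem 3.** *For every open rule there is an algorithm with*
$$
R_T(\mathcal A)\le HK\big(3+\sqrt{8\ln K}\big),\qquad K=K^\star(T/\sigma).
$$

*Proof.* Let $\varepsilon=S_K/K\le1$, and note that $K\ge2$. Any $K$ bids of $\mathcal B$ with pairwise distances $d>\varepsilon$ would have exposure greater than $1+(K-1)\varepsilon\ge S_K$, which is impossible.

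So a maximal subset $\mathcal X$ of $\mathcal B$ with pairwise distances greater than $\varepsilon$ has fewer than $K$ elements. By maximality, it is within $\varepsilon$ of every $b\in\mathcal B$. Apply Proposition 1 and use $(T/\sigma)S_K\le K^2$. ∎

### 4.2 A Matching Lower Bound

Fix $\beta\in(0,1/4]$, let $\mathcal B=[\beta,1-\beta]$, and put $g=\beta^2/4$. We need two markets whose utility plateaus cover $\mathcal B$ and have different heights.

**Lemma 2.** *For $z\in\{0,1\}$ there is a law $Q_z$ of $(V,M)$ under which:*

- *$V$ is a fair bit, and $M$ has a density with values in $[\beta/4,1/\beta]$;*
- *every bid has expected utility at most $zg$, with equality on $\mathcal B$.*

*Proof.* With $F_v(b)=\mathbb P[V=v,M\le b]$, the expected utility of $b$ is $(1-b)F_1(b)-bF_0(b)$. On $[0,1-\beta]$ set
$$
F_0(b)=\frac\beta4\,b,\qquad F_1(b)=\frac\beta4\cdot\frac{b^2+z\min\{b,\beta\}}{1-b}.
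$$
Both functions increase, and the utility is $z\beta\min\{b,\beta\}/4$. Their sum is
$$
\frac\beta4\cdot\frac{b+z\min\{b,\beta\}}{1-b}\le\frac14 .
$$
Its derivative lies between $\beta/4$ and $\frac\beta4(2\beta^{-1}+\beta^{-2})\le1/\beta$.

For each $v$, spread the remaining mass $1/2-F_v(1-\beta)$ uniformly over $m\in(1-\beta,1)$. These two masses total at least $3/4$. On this interval the density of $M$ therefore lies in $[3,1/\beta]$, and the conditional mean of $V$ is at most $2/3<1-\beta$. So bidding above $1-\beta$ only lowers the utility. ∎

Define a base environment $\mathbb P^0$ as follows. In each session, the first pair is drawn from $Q_0$. The competitors then toss a fair coin $z$, and the other $H-1$ pairs are drawn independently from $Q_z$.

Fix an algorithm. Let $\pi$ be the law under $\mathbb P^0$ of its first bid in a uniformly chosen session. Let $f$ be the density of $M$ under $Q_0$. We will use the bound
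$$
\mathrm{KL}\big(\mathrm{Ber}(\tfrac12),\mathrm{Ber}(\tfrac12+\xi)\big)=-\tfrac12\ln(1-4\xi^2)\le\tfrac83\xi^2,\qquad 0\le\xi\le\tfrac14. \tag{1}
$$

**Lemma 3.** *Let $\sigma\le\beta$ and $b\in\mathcal B$. Let $\varphi:[0,1)\to[0,1]$ be measurable with $a=\int\varphi f>0$, and write $w(m)=\pi(I(b,m))$. If*
$$
\int\varphi\,w f\le\frac a2\qquad\text{and}\qquad N\int\varphi^2wf\le1, \tag{2}
$$
*then $R_T(\mathcal A)\ge gTa/48$.*

*Proof.* Define $\mathbb P^1$ by changing only the coin. If the first round of a session has competing bid $M$ and disclosed cell $I$, then $z=1$ with probability
$$
\tfrac12+\tfrac14\varphi(M)\,\mathbb I\{b\in I\}.
$$
This uses only what the competitors know, and the environment is $\sigma$-smooth.

Let $\gamma(x)=\int\varphi(m)\,\mathbb I\{x\in I(b,m)\}f(m)\,dm$, so that $0\le\gamma\le a=\gamma(b)$. By Lemma 2, a session whose first bid is $x$ has expected utility at most $(H-1)g\,(1/2+\gamma(x)/4)$, whatever the later bids are. The constant bid $b$ attains this bound.

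Let $Y\in[0,1]$ be the average of $\gamma/a$ over the first bids of the $N$ sessions. Then
$$
R_T(\mathcal A)\ge\tfrac14(H-1)gNa\,(1-\mathbb E^1Y).
$$
The first condition in (2) says that $\mathbb E^0Y\le1/2$.

Consider the record consisting of the learner's seed, all the pairs, and all the coin outcomes. By the chain rule and (1), the KL divergence from its law under $\mathbb P^0$ to its law under $\mathbb P^1$ is at most $\frac N6\int\varphi^2wf\le1/6$. Pinsker's inequality gives $\mathbb E^1Y\le1/2+\sqrt{1/12}\le5/6$. Finally, $(H-1)N\ge T/2$. ∎

**Theorem 4.** *Let $\sigma\le\beta\le1/4$ and $\mathcal B=[\beta,1-\beta]$. There is $c_\beta>0$ such that, under every rule, open or not, every algorithm has*
$$
R_T(\mathcal A)\ge c_\beta\,H\,K^\star(T/H).
$$

*Proof.* We first obtain a bound of order $H\sqrt N$. One half of $[0,1)$ has $\pi$-mass at most $1/2$.

- If it is $[0,1/2)$, take $b=1/4$ and $\varphi=N^{-1/2}\,\mathbb I_{(1/4,1/2)}$.
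- Otherwise, take $b=3/4$ and $\varphi=N^{-1/2}\,\mathbb I_{(1/2,3/4)}$.

On the support of $\varphi$, the cell $I(b,m)$ lies in that half, so (2) holds. Since $a\ge\beta/(16\sqrt N)$, Lemma 3 gives $R_T(\mathcal A)\ge g\beta H\sqrt N/768$.

Now put $K=K^\star(N)-1$. If $K^2<16N/\beta$, then $K^\star(N)\le5\sqrt{N/\beta}$ and we are done. Assume $K^2\ge16N/\beta$. By the minimality of $K^\star(N)$, some $\mathcal X\subset\mathcal B$ has $|\mathcal X|\le K$ and $S(\mathcal X)>K^2/N$.

Let $\mu$ be the equal mixture of the uniform law on $\mathcal X$ and the image of $\pi$ under the projection onto $\mathcal B$. An interval $I$ that meets $\mathcal B$ contains the projection of each of its points, so $\pi(I)\le2\mu(I)$. For $b\in\mathcal B$, define
$$
\varphi_b(m)=\min\Big\{1,\frac1{2K\mu(I(b,m))}\Big\}.
$$
Then $\varphi_b(m)\,\pi(I(b,m))\le1/K$ for all $m$.

For fixed $m$, each cell that meets $\mathcal X$ has $\mu$-mass at least $1/(2K)$. It therefore contributes exactly $1/(2K)$ to $\int\varphi_b(m)\,\mu(db)$. Hence
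$$
\iint\varphi_b(m)f(m)\,dm\,\mu(db)\ge\frac\beta4\cdot\frac{S(\mathcal X)}{2K}>\frac{\beta K}{8N}.
$$
Choose $b\in\mathcal B$ with $\int\varphi_bf\ge\beta K/(8N)$, and scale $\varphi_b$ down to a function $\varphi$ with $a=\beta K/(8N)$. Then
$$
\int\varphi\,wf\le\frac1K\le\frac a2,\qquad N\int\varphi^2wf\le\frac{Na}K\le1 .
$$
Lemma 3 gives $R_T(\mathcal A)\ge g\beta HK/384$, and $K\ge K^\star(N)/2$. ∎

**Corollary 1.** *Fix $H\ge2$, $\sigma\le\beta\le1/4$, and $\mathcal B=[\beta,1-\beta]$. The minimax regret of every open rule is*
$$
\Omega\big(K^\star(T)\big)\qquad\text{and}\qquad O\big(K^\star(T)\sqrt{\ln T}\big),
$$
*with constants that do not depend on the rule.*

*Proof.* Splitting a grid into $r$ parts shows that $S_{rK}\le rS_K$ for every integer $r\ge1$. Therefore $K^\star(ru)\le rK^\star(u)$. Since $K^\star$ is nondecreasing, both $K^\star(T/\sigma)$ and $K^\star(T/H)$ are $\Theta(K^\star(T))$. ∎

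Openness cannot be dropped from the upper bound. The bandit rule has $S_K\le2$, yet its regret is of order $T^{2/3}$.

## 5 The Bisection Rule

One could make the bandit rule open by showing $M_t$ to the learner, but that hides the learner's bid only by exposing the competing one. Bisection is open for both sides and has logarithmic exposure. From now on, $\mathcal B=[0,1)$.

### 5.1 A $\sqrt T$ Upper Bound

**Theorem 5.** *Under the bisection rule there is an algorithm with*
$$
R_T(\mathcal A)\le7H\sqrt{T/\sigma}\,\lceil\log_2T\rceil .
$$

*Proof.* Let $x\ne y$, and let $J$ be the smallest dyadic interval containing both. If $m\notin J$, the two bids share a cell. If $m\in J$, their cells lie in different halves of $J$. Thus $d(x,y)=|J|$.

Let $D=\lceil\log_2T\rceil$ and $\mathcal X=\{i2^{-D}:0\le i<2^D\}$. Each dyadic interval longer than $2^{-D}$ is the smallest common interval of exactly one consecutive pair of grid points. The intervals of each of these $D$ lengths have total length one, so $S(\mathcal X)=1+D\le2D$.

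Proposition 1 with $\varepsilon=1/T$ gives $R_T\le4HD\sqrt{T/\sigma}+3H/\sigma$. This proves the claim when $1/\sigma\le T$. Otherwise the claimed bound exceeds the trivial bound $2T$. ∎

Some logarithmic factor is necessary for this rule. A uniform grid of $2^D$ points in $[1/4,1/2)$ has exposure $1+D/4$. So Theorem 4 gives $\Omega(\sqrt{T\ln T})$ for fixed $H$ and $\sigma\le1/4$.

The rule extends to any number of bidders: publish each bid up to the first digit at which it differs from the highest of the other bids. This announcement contains $I_t$, and it is determined by $I_t$ and the competitors' bids. Theorem 5 therefore still applies, even if the competitors pool their information.

### 5.2 A Lower Bound for Every Rule

From wins and losses alone, competitors can locate a constant bid to precision about $\sigma/H$ within a session. They can use this to impose a bandit problem with about $H/\sigma$ arms, $N$ plays, and rewards of size $H$.

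**Theorem 6.** *There is an absolute constant $c>0$ such that, if $\sigma\le1/4$ and $H\ge66\ln(1/\sigma)$, then under every rule, every algorithm has*
$$
R_T(\mathcal A)\ge c\min\big\{T,\,H\sqrt{T/\sigma}\big\}.
$$

*Proof.* Take $Q_0,Q_1$ from Lemma 2 with $\beta=1/4$. Let $h=\lfloor H/2\rfloor\ge32\ln(1/\sigma)$ and $K=\lfloor h/(512\sigma)\rfloor$. If $K<8$, then $H$ and $1/\sigma$ are bounded by absolute constants, and Theorem 4 suffices. Assume $K\ge8$. Divide $[1/4,1/2)$ into $K$ equal bins, with centers $x_1,\dots,x_K$.

*Probing markets.* For $J=[x,y]\subseteq[1/4,1/2]$ with $|J|\ge\sigma$, define a law $Q_J$ as follows. On $J$, set $F(b)=(b-x)/(4|J|)$, $F_1(b)=bF(b)$, and $F_0(b)=(1-b)F(b)$. Both $F_0$ and $F_1$ increase on $J$. Spread the remaining mass $3/4$ over $(3/4,1)$ as in Lemma 2, so that $V$ is a fair bit.

The density of $M$ is at most $1/\sigma$. Bids in $J$ have expected utility zero, and no bid has positive expected utility.

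*The environments.* Each session starts with $A=[1/4,1/2)$. In each of the first $h$ rounds, the competitors use $Q_J$ for an interval $J$ with $A\subseteq J\subseteq[1/4,1/2]$ and $|J|=\max\{|A|,\sigma\}$. If $M$ falls in the interior of $A$, they replace $A$ by $A\cap[M,1)$ when the learner wins, and by $A\cap[0,M)$ when it loses.

After these rounds, let $\hat k$ be the index of the bin containing the midpoint of $A$. The competitors toss a coin $z$ and use $Q_z$ for the remaining $H-h$ rounds. Under $\mathbb P^0$ the coin is fair. Under $\mathbb P^k$, we have $z=1$ with probability $1/2+\delta\,\mathbb I\{\hat k=k\}$, where
$$
\delta=\tfrac18\min\big\{1,\sqrt{K/N}\big\}.
$$
The following claim is proved in Appendix A.1.

**Claim 1.** *If the learner bids $x_k$ throughout a session, then $\hat k=k$ with probability at least $1/2$.*

*Change of measure.* Let $N_k$ count the sessions with $\hat k=k$, and choose $k$ with $\mathbb E^0N_k\le N/K$. By (1) and the chain rule, the KL divergence from $\mathbb P^0$ to $\mathbb P^k$ on the full record is at most $\frac83\delta^2N/K\le1/24$. Pinsker's inequality gives
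$$
\mathbb E^kN_k/N\le1/8+\sqrt{1/48}<1/3 .
$$

The constant bid $x_k$ always lies in $A$, so it is optimal for the current market in every round. By Claim 1, the regret under $\mathbb P^k$ is at least
$$
(H-h)\,g\,\delta\,(N/2-N/3)\ge gT\delta/12 .
$$
Finally, $8T\delta=\min\{T,\sqrt{KHT}\}$ and $K\ge H/(3072\sigma)$. ∎

In particular, some forgetting is necessary: with $H=T$, every rule has linear regret.

### 5.3 Publishing More Digits

**Corollary 2.** *For fixed $\lambda>1$, $H\ge2$, and $\sigma\le1/4$, the minimax regret under $\lambda$-bisection is $\tilde\Theta(T^{\lambda/(\lambda+1)})$.*

*Proof.* For fixed $m$, the bids $x$ with $j(x,m)=j$ occupy $2^{\lceil\lambda j\rceil-j}$ cells. For fixed $x$, the set of $m$ with $j(x,m)>k$ has measure $2^{-k}$. Taking $k=\lceil(\log_2K)/\lambda\rceil$ gives
$$
S_K\le\sum_{j\le k}2^{(\lambda-1)j+1}+K2^{-k}=O(K^{1-1/\lambda}).
$$

Conversely, take $K$ bids in $[1/4,1/2)$ with spacing $1/(4K)$. Such a bid $x$ is the only grid point in its cell whenever $2^{-\lambda j(x,m)}\le1/(4K)$. This holds on a set of $m$ of measure at least $(4K)^{-1/\lambda}$, so the grid has exposure $\Omega(K^{1-1/\lambda})$.

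Thus $K^\star(u)=\Theta(u^{\lambda/(\lambda+1)})$ for both benchmark intervals $[0,1)$ and $[1/4,3/4]$. Apply Theorem 3 to the first and Theorem 4 to the second. ∎

### 5.4 Competitors Who Forget at Unobserved Times

We now replace sessions with *turnover environments*. The competitors keep a memory, initially empty, of the triples $(V_t,M_t,I_t)$. Before each round, the memory is erased with probability $1/H$, independently of the past, and the learner is not told. A fixed unknown kernel then maps the memory to a law of $(V_t,M_t)$ under which $M_t$ has density at most $1/\sigma$. Regret is defined as before.

The standard rules are no better off in this model. The i.i.d. lower bound in Theorem 2 still applies. The proof of Theorem 1 gives regret at least $T/32-1$, if a "first round" now means a round with empty memory.

**Theorem 7.** *Under the bisection rule in turnover environments, there is an algorithm with*
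$$
R_T(\mathcal A)=O\big(H\sqrt{T/\sigma}\,\ln^4T\big),
$$
*where the implied constant is absolute.*

We may assume that $H\le T$, that $1/\sigma\le T$, and that $T$ exceeds an absolute constant, since the bound is trivial otherwise.

Put $L=\lceil4H\ln T\rceil+1$, and let $j_0$ be the least integer with $L2^{-j_0}\le\sigma/2$. For $i\ge0$, an interval of *level $i$* is a dyadic interval of length $2^{-j_0-i}$.

A *window* consists of $L$ consecutive rounds with the same bid. Its *score at $x$* is $(V-x)\,\mathbb I\{\text{the learner wins}\}$, evaluated in its last round. The window *avoids* $J$ if none of its competing bids lies in $J$. From any memory, a window fails to avoid a given level-$i$ interval with probability at most $2^{-i-1}$.

If the posted bid lies in $J$, the learner can tell whether the window avoids $J$, because $M_t\notin J$ exactly when $I_t\supseteq J$. The next lemma is proved in Appendix A.2.

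**Lemma 4.** *There are functions $U$ and $\phi_J$, with values in $[-1,1]$, such that the following hold from every starting memory.*

1. *A window with bid $x$ has expected score at $x$ within $2/T^2$ of $U(x)$.*
2. *Conditionally on avoiding $J$, a window with any bid in $J$ has expected score at $x$ within $2/T^2$ of $\phi_J(x)$.*
3. *Each $\phi_J$ is $1$-Lipschitz. If $J$ has level $i$ and $x\in J$, then $|U(x)-\phi_J(x)|\le2^{-i}$.*

A *block* consists of $q=\lceil2\log_2T\rceil$ consecutive windows with the same bid. For an interval $J$ containing that bid, let $Y_J(x)$ be the score at $x$ of the first window that avoids $J$, or zero if there is none. Define
$$
\Delta_J=Y_J-Y_{J^+},
$$
where $J^+$ is the parent of $J$. At level $0$, set $Y_{J^+}=\phi_{J^+}=0$. Let $\Lambda=\lceil C\ln^3T\rceil$ for a large absolute constant $C$.

> **Multilevel Elimination**
>
> **Initialization:** the active bids are the left endpoints of the intervals of level $\lceil\log_2T\rceil$.
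>
> For each phase $k=1,2,\dots$:
> 1. For each $i\in\{0,\dots,k\}$ and each level-$i$ interval $J$ containing an active bid, post one such bid for a *run* of $\Lambda2^{2k-i}$ blocks. Let $\bar\Delta_J$ be the average of $\Delta_J$ over the run.
> 2. For each active $x$, let $\hat U_k(x)$ be the sum of $\bar\Delta_J(x)$ over the $k+1$ intervals $J$ from step 1 that contain $x$.
> 3. Deactivate each $x$ with $\hat U_k(x)<\max_{y\text{ active}}\hat U_k(y)-2^{2-k}$.

*Proof of Theorem 7.* We bound the estimation error first and the regret afterwards.

*One block.* Condition on everything before the block, and let $J$ have level $i$. The probability that no window avoids $J$ is at most $2^{-q}\le T^{-2}$. Applying Lemma 4(2) to each window in turn gives $|\mathbb EY_J(x)-\phi_J(x)|\le3/T^2$. So $\mathbb E\Delta_J(x)$ is within $6/T^2$ of $\phi_J(x)-\phi_{J^+}(x)$.

We have $|\Delta_J|\le2$. For $i\ge1$, we also have $\Delta_J=0$ whenever the first window avoids $J^+$. Hence $\mathbb E[\Delta_J(x)^2]\le4\cdot2^{-i}$ for all $i\ge0$.

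*One phase.* Phase $k$ is scheduled for at least $4^k$ rounds, so completed phases have $k\le\log_4T$.

We use the inequality of Freedman (1975) in the following form. Given $n$ martingale differences bounded by $4$, with conditional variances at most $v$, their average has absolute value $O\big(\sqrt{v\ln(2/\delta)/n}+\ln(2/\delta)/n\big)$ with probability at least $1-\delta$.

Apply it with $n=\Lambda2^{2k-i}$ and $v=4\cdot2^{-i}$, and take a union bound over the polynomially many triples $(k,i,x)$. With probability at least $1-1/T$, each $\bar\Delta_J(x)$ used in phase $k$ is within
$$
O\big(2^{-k}\sqrt{(\ln T)/\Lambda}\big)+6/T^2
$$
of $\phi_J(x)-\phi_{J^+}(x)$. For large $C$, the $k+1$ errors in $\hat U_k(x)$ sum to at most $2^{-k}$. The differences telescope, so Lemma 4(3) gives $|\hat U_k(x)-U(x)|\le2^{1-k}$.

On this event, the best grid bid is never deactivated. Moreover, every bid posted in phase $k$ has $U$-value within $2^{4-k}$ of it.

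*Regret.* By Lemma 4(3), the best grid bid has $U$-value at least $\sup U-3/T$. By Lemma 4(1), a constant bid $b$ earns at most $TU(b)+2L+2/T$ in expectation.

Given the past at the start of a run, each round after the run's first window has expected utility within $2/T^2$ of $U(B_t)$. Let $T_k$ be the number of rounds spent in phase $k$. Each run of that phase is scheduled for at least $2^k$ windows. So first windows account for at most $2^{-k}T_k$ of its rounds, apart from at most $L$ rounds in the run interrupted by the horizon. Each such round falls short of $U(B_t)$ by at most $2$. Therefore
$$
R_T\le18\,\mathbb E\sum_k2^{-k}T_k+O(L).
$$

There are $2^{j_0+i}$ intervals of level $i$, and $2^{j_0}<4L/\sigma$. Hence
$$
4^{-k}T_k\le(k+1)\,2^{j_0}\Lambda qL=O\big((H^2/\sigma)\ln^7T\big).
$$
By Cauchy–Schwarz over the $O(\ln T)$ phases,
$$
\sum_k2^{-k}T_k\le\sqrt{T\sum_k4^{-k}T_k}=O\big(H\sqrt{T/\sigma}\,\ln^4T\big).\qquad∎
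$$

## 6 Conclusion

When competitors read the announcements, a bidder learns quickly if little is disclosed about its own bid and it knows what was disclosed. The bisection rule gives both properties to every participant. It recovers the $\sqrt T$ rate that full transparency provides against oblivious competitors.

Several questions remain. Corollary 1 leaves a gap of $\sqrt{\ln T}$ and keeps the benchmark bids away from $0$ and $1$. Theorem 6 does not settle the dependence on $\sigma$ when $H\ll\ln(1/\sigma)$. Finally, among rules that are not open we determined the rate only for the bandit rule. A general answer must also account for what the learner is told.

## A Appendix

### A.1 Proof of Claim 1

The bid $x_k$ stays in $A$. If $|A|=a$, the next competing bid falls in $A$ with probability
$$
\tfrac14\min\{1,a/\sigma\}\ge\frac a{4(a+\sigma)},
$$
and it is then uniform on $A$. Let $p\in[0,1]$ be the relative position of $x_k$ in $A$. On this event, the expected fraction of $A$ that remains is
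$$
\int_0^p(1-u)\,du+\int_p^1u\,du=\tfrac12+p-p^2\le\tfrac34 .
$$

Let $y_r>0$ be the expected length of $A$ after $r$ rounds. Since $a\mapsto a^2/(a+\sigma)$ is convex, Jensen's inequality gives
$$
y_{r+1}\le y_r-\frac{y_r^2}{16(y_r+\sigma)} .
$$
The function $\Phi(y)=\ln(1/y)+\sigma/y$ is convex, with $\Phi'(y)=-(y+\sigma)/y^2$. Therefore $\Phi(y_{r+1})\ge\Phi(y_r)+1/16$, and so $\Phi(y_h)\ge h/16$.

On the other hand, $\Phi(y)\le\ln(1/\sigma)+2\sigma/y$ and $\ln(1/\sigma)\le h/32$. It follows that $y_h\le64\sigma/h$.

If $\hat k\ne k$, the midpoint of $A$ is at distance at least $1/(8K)$ from $x_k$, so $|A|\ge1/(4K)$. By Markov's inequality, this has probability at most $256K\sigma/h\le1/2$. ∎

### A.2 Proof of Lemma 4

Fix $x$, an interval $J$ of level $i\ge0$, and a bid in $J$. Let $\psi_r(\omega)$ be the expected score at $x$ of the window, given that:

- the memory is $\omega$ just before the possible erasure in its $r$-th round;
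- no competing bid lies in $J$ in rounds $r,\dots,L$.

On the second event, the cells and the wins are the same for all bids in $J$. Thus $\psi_r$ does not depend on which bid in $J$ is posted.

That event has probability at least $1/2$ from every memory, and also given an erasure in round $r$. By Bayes' rule, the conditional probability of an erasure in round $r$ is therefore at least $1/(2H)$. Given an erasure, the conditional law of the next memory does not depend on $\omega$.

So, for $r<L$, the value $\psi_r(\omega)$ is an average of $\psi_{r+1}$ under a law that has a component of mass $1/(2H)$ independent of $\omega$. Writing $\operatorname{osc}$ for supremum minus infimum, Doeblin's argument gives
$$
\operatorname{osc}\psi_1\le\Big(1-\frac1{2H}\Big)^{L-1}\operatorname{osc}\psi_L\le\frac2{T^2}.
$$

Define $\phi_J(x)$ as the value of $\psi_1$ at the empty memory. This proves part 2. The same argument with bid $x$ and no conditioning defines $U(x)$ and proves part 1.

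Scores are $1$-Lipschitz in $x$, and hence so is $\phi_J$. For $x\in J$, the numbers $U(x)$ and $\phi_J(x)$ are the mean and a conditional mean of the same $[-1,1]$-valued variable. The conditioning event has probability at least $1-2^{-i-1}$, so the two differ by at most $2^{-i}$. ∎
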